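# On the number of shapes in convergent consistent refinements: the generalized red refinement is optimal

Claude

*Autonomous unpublished manuscript*

**Abstract.** Methods that solve mixed-integer nonlinear programs (MINLPs) by piecewise linear relaxations use a refinement procedure that drives the diameters of the simplices to zero. In dimension $d$, the generalized red refinement achieves this with only $d!$ shapes, counted up to translation and positive scaling. Bey proved a matching lower bound for affine invariant rules with $2^d$ children. We show that every nested sequence of consistent triangulations with vanishing diameters has at least $d!$ shapes on all sufficiently fine levels. The number of children and the position of the new vertices are arbitrary. For $d\ge2$, only Freudenthal's triangulations attain this bound. With hanging nodes, the bound remains valid if continuous piecewise linear functions still approximate all quadratics. It also holds for all convergent combinations of red refinement and longest-edge bisection with a fixed tie-breaking order, and whenever $d\le3$. For arbitrary hanging nodes in higher dimensions, we prove a weaker, exponential bound.

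## 1. Introduction

A non-convex MINLP can be solved by enclosing each nonlinear function in a piecewise linear relaxation and refining the simplices on which the error is too large. Burlacu, Geißler, and Schewe [3] show that this method terminates if the refinement procedure is $\delta$-precise for every $\delta>0$, that is, if repeated refinement makes the simplices arbitrarily small. Burlacu [2] establishes this property for the generalized red refinement of Freudenthal [7] and shows that the relaxations fit the incremental model. He also asks what can be gained by combining it with the longest-edge bisection.

The red refinement converges because its simplices repeat: all descendants of a simplex are scaled translates of $d!$ fixed simplices. For quadratic functions, such as the products in the power flow models of [2], this has a further use. The interpolation error on a simplex depends only on its shape and size, so it has to be computed only once per shape. It is therefore natural to ask whether another $\delta$-precise procedure has a shorter list of shapes.

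The closest earlier result is due to Bey [1]. The $d!$ shapes come in pairs that differ by a point reflection, so they form at most $d!/2$ similarity classes. Bey shows that every affine invariant strategy with $2^d$ children produces at least $d!/2$ classes for almost all initial simplices. This does not address rules with more children, which have much more freedom, or rules that react to the geometry. Edelsbrunner and Grayson [5] study the analogue of the red refinement with $k^d$ children. Recent work determines its contraction rate [12], optimizes the vertex order [11], and shows that shapes can degenerate under longest-edge refinement [10]. We are not aware of a general lower bound without Bey's restrictions.

In this paper, we prove that $d!$ shapes are forced by convergence, nestedness, and consistency alone (Theorem 3.4). In particular, Bey's bound holds, for almost every initial simplex, for all such refinements whose new vertices have algebraic barycentric coordinates (Corollary 3.6). We also determine the case of equality: only the edgewise subdivisions attain the bound (Theorem 4.3). For the combinations proposed in [2], a single bisection step already raises the total number of shapes above $d!$ (Corollary 3.5).

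The proof counts flags of faces, in the spirit of Hadwiger's invariants for translational dissections [8]. Every $j$-dimensional face must eventually be cut in $j(j+1)/2$ different directions, since otherwise some quadratic function could not be approximated on it. This step adapts an argument from the theory of ridge functions [13]. Multiplying over all dimensions gives exactly $d!$.

Section 2 collects the definitions and the known facts that we use. The lower bound is proved in Section 3 and the case of equality in Section 4. Section 5 treats arbitrary hanging nodes, and Section 6 concludes.

## 2. Preliminaries

Throughout, $d\ge2$. A *dissection* of a $j$-dimensional convex polytope $P$ is a finite set of $j$-simplices with disjoint interiors and union $P$. Interiors, boundaries, and normals are always taken within the affine hull. A dissection is a *consistent triangulation* if any two of its simplices meet in a common, possibly empty, face. General dissections may have hanging nodes.

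**Definition 2.1.** A *hierarchy* on $P$ is a sequence of dissections $\mathcal T_0,\mathcal T_1,\dots$ of $P$, called *levels*, such that every simplex of $\mathcal T_{l+1}$ lies in a simplex of $\mathcal T_l$ and
$$\max_{S\in\mathcal T_l}\operatorname{diam}(S)\to0 .$$
It is *consistent* if all levels are consistent triangulations.

Suppose that a refinement procedure is $\delta$-precise for every $\delta>0$, and let it refine all simplices in each round. The diameters tend to zero along every chain of successive children. By König's lemma they do so uniformly, so the rounds form a hierarchy. Our bounds concern the shapes that a procedure generates in this way. A particular adaptive run need not visit all of them.

**Definition 2.2.** A *homothety* is a map $x\mapsto\alpha x+b$ with $\alpha>0$. Two simplices have the same *shape* if a homothety maps one onto the other.

Equivalently, they have the same outer unit facet normals. If $f$ is quadratic and $h$ is a homothety with ratio $\alpha$, then $f\circ h-\alpha^2f$ is affine. Hence the interpolation error of $f$ on $h(S)$ is $\alpha^2$ times that on $S$.

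Let $t_1,\dots,t_d$ be any affine coordinates on $\mathbb R^d$, and put $t_0=0$. The hyperplanes
$$t_i-t_m=z,\qquad 0\le i<m\le d,\quad z\in\mathbb Z, \tag{1}$$
cut $\mathbb R^d$ into simplices. We call the result a *Freudenthal triangulation*. Its simplices arise from $\{1\ge t_1\ge\dots\ge t_d\ge0\}$ by integer translations and permutations of the coordinates.

Given a simplex $S$ with ordered vertices $\bar x_0,\dots,\bar x_d$ and an integer $k\geq1$, choose coordinates in which $\bar x_i=k(e_1+\dots+e_i)$. Then (1) divides $S$ into $k^d$ simplices. This is the *$k$-fold edgewise subdivision*, and it induces the $k$-fold edgewise subdivision on every face. The case $k=2$ is the generalized red refinement, and $l$ rounds of it with inherited vertex orders give $k=2^l$; see [1, 5, 7].

Every edge of this subdivision is $1/k$ times a sum of some of the vectors $\bar x_i-\bar x_{i-1}$. The diameters are therefore at most $(d/k)\operatorname{diam}(S)$, and the red refinement yields a consistent hierarchy. The exact halving stated in [2, Lemma 3.3] fails for the regular tetrahedron, where an edge of relative length $1/\sqrt2$ appears, but this does not affect convergence. The sharp factor is given in [12].

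**Lemma 2.3.** *There are exactly $d!$ shapes of $d$-simplices all of whose facets are parallel to hyperplanes in (1).*

*Proof.* Identify the linear part of $t_i-t_m$ with the arc $(i,m)$ of the complete directed graph on $\{0,\dots,d\}$. A set of $d+1$ linear forms gives the outer normals of a simplex if and only if it is minimally linearly dependent with positive coefficients. For arcs, this means that they form a directed cycle of length $d+1$. There are $d!$ such cycles. □

In Section 4, we use the following classical result.

**Proposition 2.4** (Heller [9]; see also [6])**.** *Let $N$ be a spanning set of pairwise non-parallel nonzero linear forms on $\mathbb R^d$. Suppose that all bases contained in $N$ generate the same lattice. Then $|N|\le d(d+1)/2$. If equality holds, then, up to signs, $N=\{t_i-t_m: 0\le i<m\le d\}$ for some basis $t_1,\dots,t_d$ and $t_0=0$.*

## 3. Lower Bound on the Number of Shapes

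We need three notions for a hierarchy on a $j$-dimensional polytope $P$.

A *cut direction* is a pair $\pm\nu$ of unit normals of a facet $G$ of some simplex $S\in\mathcal T_l$, where $G$ is not contained in the boundary of $P$. Discard the points of $G$ that lie on a face of dimension at most $j-2$ or on another facet hyperplane of $\mathcal T_l$. They form a null set in $G$. Each remaining point lies in exactly one other simplex of $\mathcal T_l$, namely in the interior of a facet with the opposite outer normal. In particular, both $\nu$ and $-\nu$ occur as outer normals.

Next, let $F$ be a facet of $S\in\mathcal T_m$. For $l\ge m$, consider the simplices of $\mathcal T_l$ inside $S$ that have a facet in $F$. These facets cover $F$, and their interiors are disjoint because the simplices lie on the same side of $F$. As $l$ grows, they form a hierarchy on $F$, which we call a *trace*. The *iterated traces* of a hierarchy are the hierarchy itself, its traces, their traces, and so on.

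Finally, consider a chain of faces $S=F_j\supset F_{j-1}\supset\dots\supset F_0$ with $\dim F_i=i$. Its *frame* is $(\nu_j,\dots,\nu_1)$, where $\nu_i$ is the outer unit normal of $F_{i-1}$ as a facet of $F_i$. For a given $S$, the frame determines the chain. Thus $S$ has exactly $(j+1)!$ frames, and they depend only on its shape. We write $\Phi_l$ for the set of all frames of the simplices of $\mathcal T_l$.

**Lemma 3.1.** *Every hierarchy satisfies $\Phi_l\subseteq\Phi_{l+1}$. Moreover, suppose that the hierarchy has dimension $j$ and that each of its $i$-dimensional iterated traces has at least $r_i$ cut directions, for $1\le i\le j$. Then, for all sufficiently large $l$,*
$$|\Phi_l|\ge\prod_{i=1}^j2r_i .$$

*Proof.* Both parts are proved by induction on the dimension, with the trivial base case $j=0$.

For the first part, we show that every frame $(\nu_j,\dots,\nu_1)$ of a dissected simplex is a frame of one of the pieces. Let $F$ be the facet with outer normal $\nu_j$. The facets of pieces that lie in $F$ dissect $F$. By induction, one of them has the frame $(\nu_{j-1},\dots,\nu_1)$. The corresponding piece has outer normal $\nu_j$ on this facet, so it has the required frame.

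For the second part, at least $2r_j$ vectors $\nu$ occur as outer normals. For each of them, choose a simplex and a facet with this outer normal. By induction, the trace on this facet has at least $\prod_{i<j}2r_i$ frames. Putting $\nu$ in front turns them into frames of the original hierarchy. Different vectors $\nu$ give different frames. By the first part, any finite set of these frames lies in $\Phi_l$ for all large $l$. □

We now bound the number of cut directions under the following condition.

**(Q)** Every quadratic polynomial is the uniform limit on $P$ of continuous functions, each of which is affine on all simplices of some level.

A consistent hierarchy satisfies (Q), as interpolation at the vertices shows. More generally, (Q) holds for every procedure that can reach consistent triangulations with arbitrarily small diameters, even if its rounds have hanging nodes.

**Lemma 3.2.** *A $j$-dimensional hierarchy with property (Q) has at least $j(j+1)/2$ cut directions.*

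*Proof.* Assume that there are fewer. The symmetric $j\times j$ matrices form a space of dimension $j(j+1)/2$. Hence there is a symmetric matrix $B\ne0$ with $\nu^\top B\nu=0$ for all cut directions. Put $L=\sum_{i,m}B_{im}\partial_i\partial_m$. Fix a smooth function $\varphi$ with compact support in the interior of $P$ and $\int\varphi=1$.

Let $u$ be continuous, and affine with gradient $g_S$ on each $S\in\mathcal T_l$. Since $u$ is Lipschitz, integration by parts gives
$$\int_Pu\,L\varphi=-\sum_{S\in\mathcal T_l}\int_Sg_S^\top B\nabla\varphi=-\sum_{S\in\mathcal T_l}\int_{\partial S}\varphi\;g_S^\top B\nu_S, \tag{2}$$
where $\nu_S$ is the outer normal of $S$.

Almost every point that contributes to the last sum lies on facets of exactly two simplices $S$ and $S'$, with outer normals $\nu$ and $-\nu$. Continuity of $u$ implies that $g_S-g_{S'}$ is a multiple of $\nu$. The two contributions therefore add up to a multiple of $\nu^\top B\nu=0$, and (2) vanishes.

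By (Q), it follows that $\int q\,L\varphi=0$ for $q(x)=x^\top Bx$. However,
$$\int q\,L\varphi=\int\varphi\,Lq=2\sum_{i,m}B_{im}^2>0,$$
which is a contradiction. □

The combinations proposed in [2] need not be consistent, so we treat them separately. Fix a total order on all line segments in which shorter segments come first. The *longest edge* of a simplex is its last edge in this order. We call a hierarchy *hybrid* if, from one level to the next, each simplex is kept, red refined with respect to an arbitrary vertex order, or bisected at the midpoint of its longest edge.

**Lemma 3.3.** *Every trace of a hybrid hierarchy is hybrid. A $j$-dimensional hybrid hierarchy has at least $j(j+1)/2$ cut directions.*

*Proof.* A red refinement induces a red refinement of every facet. A bisection leaves a facet intact unless the facet contains the bisected edge, which is then also its longest edge. This proves the first claim.

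If a red step occurs, write the refined simplex as $\{2\ge t_1\ge\dots\ge t_j\ge0\}$. Its interior is cut by the hyperplanes $t_i=1$ and $t_i-t_m=1$ for $1\le i<m\le j$. These have $j(j+1)/2$ different directions.

If no red step occurs, take $S\in\mathcal T_0$ and $\delta>0$. Starting from $\{S\}$, repeatedly select the longest edge of the whole current triangulation and bisect all simplices that contain it. Stop when no edge is longer than $\delta$. Each step preserves consistency.

Every simplex produced in this way belongs to the hierarchy, because each simplex of the hierarchy is eventually split and only one split is available. Only finitely many simplices of the hierarchy have diameter greater than $\delta$, so the process stops. The resulting consistent triangulation is refined by some level. Hence the hierarchy restricted to $S$ satisfies (Q), and Lemma 3.2 applies. □

These lemmata give the main result of this section.

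**Theorem 3.4.** *Consider a hierarchy on a $d$-dimensional polytope that is consistent, satisfies (Q), or is hybrid. Then every sufficiently fine level has at least $d!\,(d+1)!$ frames and at least $d!$ shapes. The generalized red refinement of a simplex attains both bounds.*

*Proof.* Property (Q) passes to traces by restriction of the approximating functions. By Lemmata 3.2 and 3.3, we may thus take $r_i=i(i+1)/2$ in Lemma 3.1. For all large $l$, we obtain
$$|\Phi_l|\ge\prod_{i=1}^di(i+1)=d!\,(d+1)! .$$
Each shape has $(d+1)!$ frames, so at least $d!$ shapes occur. By Lemma 2.3, the red refinement has no more than that. □

**Corollary 3.5.** *If some simplex in a hierarchy as in Theorem 3.4 is bisected, then the total number of shapes exceeds $d!$.*

*Proof.* With only $d!$ shapes, the bound on the frames would imply that no two shapes share a frame. A bisected simplex and each of its children have a common facet with the same outer normal, so they share a frame. A homothety between them would map this facet onto itself and would therefore be the identity. Hence their shapes differ, a contradiction. □

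We next pass to similarity classes, where rotations and reflections are also allowed.

**Corollary 3.6.** *Let $\mathbb K\subset\mathbb R$ be a countable field. For almost every $d$-simplex $S$, the following holds. If a hierarchy on $S$ is as in Theorem 3.4 and all its vertices have barycentric coordinates in $\mathbb K$, then every sufficiently fine level has at least $d!/2$ similarity classes.*

*Proof.* Write $S$ as the image of the standard simplex under an affine map with linear part $A$, and put $G=A^\top A$. Consider a similarity between two simplices whose vertices have barycentric coordinates in $\mathbb K$. Its linear part is $AMA^{-1}$ for some $M\in\mathrm{GL}_d(\mathbb K)$ with
$$M^\top GM=|\det M|^{2/d}\,G. \tag{3}$$
If (3) holds for all symmetric $G$, the choice $G=vv^\top$ shows that every vector is an eigenvector of $M^\top$, so $M$ is scalar. For any other $M$, equation (3) restricts $A$ to a null set.

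There are only countably many $M$. Thus, for almost every $A$, all such similarities have scalar linear part. A similarity class then contains at most two shapes. □

The corollary covers every consistent convergent rule that is given by a fixed pattern in barycentric coordinates, with any number of children, since the pattern generates a countable field. It also covers rules that choose among countably many patterns by looking at the geometry or at the nonlinear function.

Nestedness is essential, as the following example shows.

**Example 3.7.** One of the Delaunay cells of the lattice $E_7$ is a regular simplex whose edges generate a sublattice of index two [4, Chapter 21]. Triangulate the other cells by pulling their vertices in lexicographic order. The result is a consistent triangulation of $\mathbb R^7$ that is invariant under $E_7$.

Measured in units of a fundamental cell, every simplex has volume at least $1/7!$, and some have volume $2/7!$. Hence there are fewer than $7!$ shapes. Scaled copies of this triangulation are arbitrarily fine. By Theorem 3.4, applied inside one simplex, no sequence of them with vanishing diameters is nested.

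## 4. Uniqueness of the Optimal Refinement

We now determine the consistent hierarchies that attain the bound. The first lemma states that, if different shapes share no frame, a triangulation is determined by any one of its simplices.

**Lemma 4.1.** *Let $\Sigma$ be a set of shapes no two of which share a frame. Let $\mathcal T$ and $\mathcal T'$ be locally finite consistent triangulations of closed convex sets $C,C'\subseteq\mathbb R^d$, with all shapes in $\Sigma$. If they have a $d$-simplex in common, then every simplex of $\mathcal T$ whose interior meets the interior of $C'$ belongs to $\mathcal T'$.*

*Proof.* Let $S_0$ be the common simplex and $S\in\mathcal T$ the simplex in question. Join an interior point of $S_0$ to a point of $\operatorname{int}S\cap\operatorname{int}C'$ by a generic segment. The segment lies in the interiors of $C$ and $C'$. It passes through simplices $S_0,\dots,S_m=S$ of $\mathcal T$ and crosses their common facets at interior points.

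Assume that $S_i\in\mathcal T'$, and let $F=S_i\cap S_{i+1}$. Since $F$ is not on the boundary of $C'$, it is a facet of a second simplex $S'\in\mathcal T'$. The simplices $S'$ and $S_{i+1}$ share the frames of all chains through $F$, so they have the same shape. The homothety between them maps $F$ onto itself. As $\dim F\ge1$, it is the identity. Thus $S_{i+1}\in\mathcal T'$, and the claim follows by induction. □

We call a consistent hierarchy *tight* if all its levels have the same set $\Sigma$ of exactly $d!$ shapes. By Theorem 3.4, no two of these shapes share a frame.

**Lemma 4.2.** *For every tight hierarchy, there are a locally finite consistent triangulation $\mathcal K$ of $\mathbb R^d$ with shape set $\Sigma$ and a lattice $\Lambda$ of rank $d$ with the following properties.*

*(a) $\mathcal K$ is invariant under $\Lambda$, and any two of its simplices of the same shape differ by a vector of $\Lambda$.*

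*(b) Every $S\in\mathcal K$ has arbitrarily large homothetic copies that are unions of simplices of $\mathcal K$.*

*Proof.* Fix an interior point $z$ of $P$, and choose $S_l\in\mathcal T_l$ with $z\in S_l$. Along a subsequence, all $S_l$ have the same shape. Let $h_l$ be the homothety that maps $S_l$ onto a fixed simplex of this shape.

The ratios of the $h_l$ tend to infinity, while the points $h_l(z)$ stay bounded. After passing to a further subsequence, the polytopes $h_l(P)$ increase and exhaust $\mathbb R^d$. By Lemma 4.1, the triangulations $h_l(\mathcal T_l)$ increase as well. Their union $\mathcal K$ is a locally finite consistent triangulation of $\mathbb R^d$ with shape set $\Sigma$.

Suppose that a homothety $h$ maps one simplex of $\mathcal K$ onto another. Lemma 4.1 gives $h(\mathcal K)=\mathcal K$. If the ratio of $h$ were not one, iterating $h$ or $h^{-1}$ would produce infinitely many simplices near its fixed point. Hence $h$ is a translation.

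Let $\Lambda$ be the group of all translations that preserve $\mathcal K$. It is discrete by local finiteness. It has rank $d$ because the simplices form finitely many orbits. This proves (a).

Every $S\in\mathcal K$ has the shape of some $S'\in\mathcal T_0$. By nestedness, the simplices $h_l(S')$ are unions of simplices of $\mathcal K$. This proves (b). □

**Theorem 4.3.** *Consider a consistent hierarchy on a $d$-dimensional polytope in which infinitely many levels have at most $d!$ shapes. Then there is a Freudenthal triangulation $\mathcal K$ such that every level is part of a homothetic copy of $\mathcal K$.*

*If $\mathcal T_0=\{S\}$, then there are one vertex order of $S$ and integers $k_l$ with $k_l\mid k_{l+1}$ such that $\mathcal T_l$ is the $k_l$-fold edgewise subdivision of $S$.*

*Proof.* The sets $\Phi_l$ increase and have bounded size. Hence only finitely many normals, and thus finitely many shapes, occur in the hierarchy. By Theorem 3.4, some subsequence of the levels is therefore a tight hierarchy. Let $\Sigma$, $\mathcal K$, and $\Lambda$ be as in Lemma 4.2. We identify first the vertices of $\mathcal K$ and then its facets.

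*Vertices.* Let $e=[v,w]$ be an edge of a simplex $T\in\mathcal K$, and choose a chain
$$T=F_d\supset\dots\supset F_1=e\supset F_0=\{w\}.$$
By (b), there is a homothety $h$ such that $h(T)$ is a union of simplices of $\mathcal K$ and $h(e)$ consists of at least two edges of $\mathcal K$. Each face $h(F_i)$ is triangulated by faces of $\mathcal K$. Every edge $e'\subset h(e)$ of $\mathcal K$ can therefore be extended to a chain $e'=G_1\subset\dots\subset G_d$, where $G_i$ is an $i$-dimensional face of $\mathcal K$ in $h(F_i)$.

Together with the endpoint of $e'$ in direction $w-v$, this chain has the same frame as the chain of $T$. Thus $G_d$ has the shape of $T$. By (a), we have $G_d=T+\lambda$ for some $\lambda\in\Lambda$, and hence $e'=e+\lambda$. Applying this to two consecutive edges in $h(e)$ gives $w-v\in\Lambda$.

The edge graph of $\mathcal K$ is connected, so the vertices form a single coset of $\Lambda$. After a translation, the vertex set is $\Lambda$.

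*Facets.* For every facet direction of $\mathcal K$, choose a linear form $n$ that is constant on these facets and satisfies $n(\Lambda)=\mathbb Z$. Let $N$ be the set of these forms. Lemma 3.2 gives $|N|\ge d(d+1)/2$.

Fix $n\in N$. By (b), arbitrarily large homothetic copies of a facet with this direction are unions of facets of $\mathcal K$. Each of them lies in a hyperplane $\{n=z\}$ with $z\in\mathbb Z$. A sufficiently large one contains a translate of a fundamental cell of $\Lambda\cap\ker n$. By periodicity, all hyperplanes $\{n=z\}$ with $z\in\mathbb Z$ are then unions of facets.

Conversely, every facet of $\mathcal K$ lies in such a hyperplane for some $n\in N$. Thus $\mathcal K$ consists of the cells of this arrangement, which is a lattice dicing in the sense of [6].

Let $n_1,\dots,n_d\in N$ be linearly independent. For integers $z_1,\dots,z_d$, the set $\{n_1=z_1,\dots,n_d=z_d\}$ is a single point and an intersection of subcomplexes. It is therefore a vertex. Hence $n_1,\dots,n_d$ generate the dual lattice of $\Lambda$. By Proposition 2.4, $\mathcal K$ is a Freudenthal triangulation.

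*All levels.* Since the sets $\Phi_l$ increase, every facet on every level of the original hierarchy is parallel to a facet of $\mathcal K$. By Lemma 2.3, all shapes on all levels lie in $\Sigma$. Each level thus has a simplex in common with a homothetic copy of $\mathcal K$, and it is part of this copy by Lemma 4.1.

Finally, let $\mathcal T_0=\{S\}$. We may assume that $S=\{1\ge t_1\ge\dots\ge t_d\ge0\}$ and that $\mathcal K$ is given by (1). A homothetic copy of $\mathcal K$ that has $0$ and $e_1$ among its vertices equals $k^{-1}\mathcal K$ for a positive integer $k$. Hence $\mathcal T_l$ is a $k_l$-fold edgewise subdivision. Its vertex $e_1/k_l$ is also a vertex of $\mathcal T_{l+1}$, so $k_l$ divides $k_{l+1}$. □

In particular, every proper refinement step in such a hierarchy on a simplex creates at least $2^d$ children. The generalized red refinement is the only one with exactly that many.

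## 5. Arbitrary Hanging Nodes

The relaxations in [2] are built simplex by simplex, so the method can also use hierarchies that are not covered by Theorem 3.4. Lemma 3.1 still applies to them, but the bound on the cut directions needs a different argument.

For a finite set $N$ of pairwise non-parallel unit vectors, a *pencil* is the set of all elements of $N$ in a plane spanned by two of them.

**Lemma 5.1.** *Consider a hierarchy of dimension $j\ge3$ with $\mathcal T_0=\{S_0\}$ and finitely many facet directions. Let $N$ contain one unit normal for each of these directions. Then some $a\in N$ satisfies*
$$\sum_{L\ni a}(|L|-2)\ge2,$$
*where the sum runs over the pencils that contain $a$.*

*Proof.* For a simplex $S$ of the hierarchy, define $c(S)\in\mathbb R^N$ as follows. If $S$ has a facet normal to $a$, then $c_a(S)\,a$ is the gradient of the barycentric coordinate that vanishes on this facet. Otherwise, $c_a(S)=0$. We have
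$$\sum_{a\in N}c_a(S)\,a=0,\qquad \|c(S)\|\ge\frac1{\operatorname{diam}(S)}. \tag{4}$$

We first show that every pencil $\{a,b\}$ with two elements satisfies
$$\sum_{S\in\mathcal T_l}\operatorname{vol}(S)\,c_a(S)c_b(S)=\operatorname{vol}(S_0)\,c_a(S_0)c_b(S_0). \tag{5}$$
This is an instance of the additivity of Hadwiger's invariants [8], and we give a direct proof. Choose vectors $u,v$ with $a^\top u=b^\top v=1$ and $a^\top v=b^\top u=0$. Put
$$\sigma_S(x)=\lim_{s\downarrow0}\ \sum_{\epsilon,\epsilon'=\pm1}\epsilon\epsilon'\;\mathbf 1_S\big(x+s(\epsilon u+\epsilon'v)\big).$$

Let $E$ be a translate of $a^\perp\cap b^\perp$. Since the pencil has no third element, almost every $x\in E$ avoids all facet hyperplanes of $\mathcal T_l$ with normals other than $a$ and $b$. For such $x$ and small $s$, the four test points lie on no facet hyperplane. Hence $\sum_{S\in\mathcal T_l}\sigma_S(x)=\sigma_{S_0}(x)$.

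If $x$ lies on two facets of $S$, normal to $a$ and $b$, then $\sigma_S(x)=\operatorname{sign}(c_a(S)c_b(S))$. Otherwise, $\sigma_S(x)=0$. The intersection of two such facets has $(j-2)$-dimensional volume
$$j(j-1)\operatorname{vol}(S)\,|c_a(S)c_b(S)|\,\|a\wedge b\|.$$
Integration over the finitely many relevant translates $E$ gives (5).

Now let $M_l=\sum_{S\in\mathcal T_l}\operatorname{vol}(S)\,c(S)c(S)^\top$. By (4), $\operatorname{tr}M_l\to\infty$. Each $c(S)$ is determined up to a factor by its support, so only finitely many such vectors occur up to scaling. A subsequence of $M_l/\operatorname{tr}M_l$ therefore converges to a nonzero matrix
$$M=\sum_iw_i\,c(S^i)c(S^i)^\top,\qquad w_i>0,$$
for finitely many simplices $S^i$ of the hierarchy. By (4), every row of $M$ is a linear dependency of $N$. By (5), $M_{ab}=0$ whenever $\{a,b\}$ is a pencil.

Assume that the lemma is false. Then all pencils have at most three elements, and those with three elements are pairwise disjoint. Each three-element pencil $L$ carries a dependency $r^L$, which is unique up to a factor and has support $L$. A nonzero row of $M$, say with index $a$, is supported on the three-element pencil through $a$. It is thus a multiple of some $r^L$.

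Since all $w_i$ are positive, $c(S^1)$ lies in the row space of $M$. It is therefore a nonzero combination of the $r^L$. These have disjoint supports, so the support of $c(S^1)$ contains a whole three-element pencil. This is impossible, because any three facet normals of a simplex of dimension $j\ge3$ are linearly independent. □

**Lemma 5.2.** *Every hierarchy of dimension $j\ge2$ has at least $3(j-1)$ cut directions.*

*Proof.* Choose a simplex $S_0$ of the hierarchy in the interior of $P$. All facet directions of $S_0$ and its descendants are cut directions. This settles $j=2$. For $j\ge3$, we may assume that there are finitely many of them. Let $N$ and $a$ be as in Lemma 5.1 for the hierarchy restricted to $S_0$.

Choose a simplex of this restricted hierarchy with a facet normal to $a$. By induction, the trace on this facet has at least $3(j-2)$ cut directions. Each of them is spanned by the orthogonal projection of some $b\in N$ onto $a^\perp$. Thus at least $3(j-2)$ pencils contain $a$. These pencils meet only in $a$, so
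$$|N|=1+\sum_{L\ni a}(|L|-1)\ge1+3(j-2)+2=3(j-1).\qquad\square$$

**Theorem 5.3.** *In every hierarchy on a $d$-dimensional polytope, all sufficiently fine levels have at least*
$$\frac{2\cdot6^{d-1}}{d(d+1)}$$
*shapes. For $d=2$ and $d=3$, this number equals $d!$, so the red refinement is optimal among all hierarchies in these dimensions.*

*Proof.* Apply Lemma 3.1 with $r_1=1$ and $r_j=3(j-1)$ for $j\ge2$. This gives at least $2\cdot6^{d-1}(d-1)!$ frames, and each shape has $(d+1)!$ of them. □

## 6. Conclusion

We showed that the $d!$ shapes behind the convergence of the generalized red refinement cannot be reduced by any convergent nested sequence of consistent triangulations. Only Freudenthal's triangulations attain this number. Combining the red refinement with the longest-edge bisection may have other advantages, but it always increases the number of shapes.

Two questions remain open. First, for arbitrary hanging nodes and $d\ge4$, our bound is smaller than $d!$. For $d=4$, it gives 22 shapes instead of 24. By Lemma 3.1, a hierarchy with fewer than $d!$ shapes would need a $j$-dimensional iterated trace with fewer than $j(j+1)/2$ cut directions. Second, we do not know whether the countable field can be removed from Corollary 3.6. The bounds on the number of shapes do not require it.

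## References

[1] J. Bey. "Simplicial grid refinement: on Freudenthal's algorithm and the optimal number of congruence classes". In: *Numerische Mathematik* 85 (2000), pp. 1–29.

[2] R. Burlacu. "On refinement strategies for solving MINLPs by piecewise linear relaxations: a generalized red refinement". In: *Optimization Letters* 16 (2022).

[3] R. Burlacu, B. Geißler, and L. Schewe. "Solving mixed-integer nonlinear programmes using adaptively refined mixed-integer linear programmes". In: *Optimization Methods and Software* 35 (2020), pp. 37–64.

[4] J. H. Conway and N. J. A. Sloane. *Sphere Packings, Lattices and Groups*. 3rd ed. Springer, 1999.

[5] H. Edelsbrunner and D. R. Grayson. "Edgewise subdivision of a simplex". In: *Discrete & Computational Geometry* 24 (2000), pp. 707–719.

[6] R. M. Erdahl and S. S. Ryshkov. "On lattice dicing". In: *European Journal of Combinatorics* 15 (1994), pp. 459–481.

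[7] H. Freudenthal. "Simplizialzerlegungen von beschränkter Flachheit". In: *Annals of Mathematics* 43 (1942), pp. 580–582.

[8] H. Hadwiger. *Vorlesungen über Inhalt, Oberfläche und Isoperimetrie*. Springer, 1957.

[9] I. Heller. "On linear systems with integral valued solutions". In: *Pacific Journal of Mathematics* 7 (1957), pp. 1351–1364.

[10] S. Korotov. "On degeneration of tetrahedra under longest-edge n-section refinement". arXiv:2609.29153, 2026.

[11] J. I. Parks, R. Tinarrage, and D. M. Williams. "Thrackle-based optimization of simplicial refinement with the reduced Coxeter–Freudenthal–Kuhn decomposition". arXiv:2612.04742, 2026.

[12] R. Tinarrage. "Sharp approximate Carathéodory theorem and application to iterated Delaunay refinement". arXiv:2606.25854, 2026.

[13] B. A. Vostrecov and M. A. Kreines. "Approximation of continuous functions by superpositions of plane waves". In: *Soviet Mathematics Doklady* 2 (1961), pp. 1326–1329.
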